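\documentclass{article}
\usepackage{times,natbib,fullpage}
\setcitestyle{authoryear,round}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{hyperref}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\mGamma}{\bm{\Gamma}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vy}{\bm{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
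\newcommand{\Normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\vec}{\operatorname{vec}}
\newtheorem{proposition}{Proposition}[section]

\title{Kronecker covariance estimation through mass conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main guarantee behind the Matrix Normal (MN) optimizer of Parshakova, Gower and Orenstein. It states that the KL projection of the gradient covariance onto Kronecker products has a unique solution with factors of equal trace, and that alternating minimization reaches it from every positive definite start. Existing arguments go through geodesic convexity, or through Birkhoff's theorem on Hilbert's projective metric. We observe that the row update and the column update are one and the same linear map applied to the inverse of the current Kronecker product, and that all these inverses have the same mass. Doeblin's argument for Markov chains then applies directly, and a single inequality yields existence, uniqueness and convergence. The proof needs only basic linear algebra and the Cauchy criterion. It covers every positive definite target and also gives a geometric rate.
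\end{abstract}

\section{Introduction}

Here we explain, by an elementary argument, why alternating minimization finds the best Kronecker-factored approximation of a covariance matrix. \citet{pgo2026} use this approximation to whiten the stochastic gradient of an $m\times n$ weight matrix. Their main theoretical result, Proposition~5.1 of their paper, guarantees that it is unique and can be computed one factor at a time.

To describe the problem, let $d=mn$ and let $\mS\in\R^{d\times d}$ be a positive definite target. We seek a row factor $\mR\in\R^{m\times m}$ and a column factor $\mC\in\R^{n\times n}$ that solve
\begin{equation}\label{eq:problem}
\underset{\mR\succ0,\ \mC\succ0}{\mbox{minimize}}\quad f(\mC\otimes\mR),
\qquad f(\mSigma):=\log|\mSigma|+\tr(\mSigma^{-1}\mS).
\end{equation}
There are two obstacles. The objective is not convex, and the factors are determined only up to the rescaling $(\mR,\mC)\mapsto(a\mR,a^{-1}\mC)$. We avoid both by following the product $\mSigma=\mC\otimes\mR$ along two runs of the algorithm. After the first block update, every further update, whether of $\mR$ or of $\mC$, has the form
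\begin{equation}\label{eq:idea}
\mSigma\longmapsto L(\mSigma^{-1}),\qquad\mbox{where}\quad \tr(\mSigma^{-1}\mS)=d,
\end{equation}
for one fixed linear map $L$. Call $\tr(\mP\mS)/d$ the \emph{mass} of $\mP$. The inverses in~\eqref{eq:idea} have mass one, like probability vectors, and $L$ acts like a matrix with positive entries. Any two runs therefore merge, just as two copies of a positive Markov chain do. Since $f$ never increases along a run, and a run can start anywhere, the common limit is the global minimizer.

Section~\ref{sec:gaussian} recalls how the target $\mS$ arises from a model of the gradients. Section~\ref{sec:kronecker} states the main result and compares our proof with the earlier ones. The complete proof is in Appendix~\ref{app:main}, and uses neither Proposition~\ref{prop:target} nor any result from the works discussed next.

\paragraph{Background.}
Alternating minimization for~\eqref{eq:problem} is the flip-flop algorithm of \citet{dutilleul1999}, and is a form of the operator Sinkhorn iteration \citep{gurvits2004}. The proof of \citet{pgo2026} builds on the geodesic convexity found by \citet{wiesel2012}. The work closest to ours is that of \citet{georgiou2015}, who treat operator scaling as a contraction in Hilbert's projective metric. Our comparison of two runs is the minorization argument of \citet{doeblin1938}. What we add is the reduction~\eqref{eq:idea}, which lets that argument apply with no projective metric. Appendix~\ref{app:background} gives further attributions.

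\section{A Gaussian model for the target}
\label{sec:gaussian}

Suppose we have estimates $\hat{\vm}_{t-1}$ and $\hat{\mSigma}_{t-1}\succ0$ of the mean and covariance of the gradients, and observe a new gradient $\vg_t\in\R^d$. Fix $\beta\in(0,1)$ and put $\gamma=\beta/(1-\beta)$. \citet{pgo2026} consider two updates. The first minimizes the regularized negative log-likelihood
\begin{equation}\label{eq:regularized}
-\log\Normal(\vg_t\mid\vm,\mSigma)
+\gamma\KL\bigl(\Normal(\hat{\vm}_{t-1},\hat{\mSigma}_{t-1})\,\big\|\,\Normal(\vm,\mSigma)\bigr).
\end{equation}
The second takes the posterior mode under the possibly improper Normal-Inverse-Wishart kernel
\begin{equation}\label{eq:prior}
p(\vm,\mSigma)=|\mSigma|^{-\gamma/2}\exp\Bigl(-\frac{\gamma}{2}\bigl[\tr(\mSigma^{-1}\hat{\mSigma}_{t-1})
+(\vm-\hat{\vm}_{t-1})^\top\mSigma^{-1}(\vm-\hat{\vm}_{t-1})\bigr]\Bigr).
\end{equation}
They show in their Proposition~2.1 that the two agree. For completeness, Appendix~\ref{app:target} derives this by moment matching.

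\begin{proposition}[Both updates are a KL projection]\label{prop:target}
Let
\[
\hat{\vm}_t=\beta\hat{\vm}_{t-1}+(1-\beta)\vg_t,\qquad
\mS=\beta\hat{\mSigma}_{t-1}+\beta(1-\beta)(\vg_t-\hat{\vm}_{t-1})(\vg_t-\hat{\vm}_{t-1})^\top.
\]
Up to additive constants, both~\eqref{eq:regularized} and $-\log\bigl[\Normal(\vg_t\mid\vm,\mSigma)\,p(\vm,\mSigma)\bigr]$ equal
\[
\frac{1}{1-\beta}\KL\bigl(\Normal(\hat{\vm}_t,\mS)\,\big\|\,\Normal(\vm,\mSigma)\bigr)
=\frac{f(\mSigma)+(\vm-\hat{\vm}_t)^\top\mSigma^{-1}(\vm-\hat{\vm}_t)}{2(1-\beta)}+\mathrm{const}.
\]
\end{proposition}

The best mean is thus $\hat{\vm}_t$, and the best Kronecker-factored covariance solves~\eqref{eq:problem}. In the MN method $\vg_t=\vec(\mG_t)$, $\hat{\vm}_{t-1}=\vec(\hat{\mM}_{t-1})$, and $\hat{\mSigma}_{t-1}=\hat{\mC}_{t-1}\otimes\hat{\mR}_{t-1}$ with positive definite factors. Writing $\mX_t=\mG_t-\hat{\mM}_{t-1}$, the target is
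\begin{equation}\label{eq:target}
\mS=\beta\,\hat{\mC}_{t-1}\otimes\hat{\mR}_{t-1}+\beta(1-\beta)\vec(\mX_t)\vec(\mX_t)^\top\succ0.
\end{equation}

\section{Computing the Kronecker factors}
\label{sec:kronecker}

Call a pair $(\mR,\mC)$ \emph{balanced} if $\tr(\mR)=\tr(\mC)$. Starting from positive definite $(\mR^{(1)},\mC^{(1)})$, alternating minimization computes, for $k=1,2,\ldots$,
\begin{equation}\label{eq:scheme}
\mR^+=\operatorname*{argmin}_{\mR\succ0}f(\mC^{(k)}\otimes\mR),\qquad
\mC^+=\operatorname*{argmin}_{\mC\succ0}f(\mC\otimes\mR^+),\qquad
(\mR^{(k+1)},\mC^{(k+1)})=(a\mR^+,a^{-1}\mC^+),
\end{equation}
where $a=\sqrt{\tr(\mC^+)/\tr(\mR^+)}$ balances the pair. In terms of the extreme eigenvalues of $\mS$, set
\[
\ell=\lambda_{\min}^2/\lambda_{\max},\qquad
u=\lambda_{\max}^2/\lambda_{\min},\qquad
q=1-\ell/u\in[0,1).
\]

\begin{proposition}[Existence, uniqueness and global convergence]\label{prop:main}
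Let $\mS\in\R^{d\times d}$ be positive definite.
\begin{enumerate}[(i)]
\item Problem~\eqref{eq:problem} has exactly one balanced global minimizer $(\mR^\star,\mC^\star)$.
\item Each minimization in~\eqref{eq:scheme} has a unique solution, and $(\mR^{(k)},\mC^{(k)})\to(\mR^\star,\mC^\star)$ from every positive definite start. Moreover,
\begin{equation}\label{eq:rate}
\bigl\|\mC^{(k+1)}\otimes\mR^{(k+1)}-\mC^\star\otimes\mR^\star\bigr\|_{\rm op}\le u\,q^{2k-1}
\qquad(k\ge1).
\end{equation}
\item For the target~\eqref{eq:target}, the block minimizers are
\begin{align*}
\mR^+&=\frac{\beta}{n}\tr\bigl((\mC^{(k)})^{-1}\hat{\mC}_{t-1}\bigr)\hat{\mR}_{t-1}
+\frac{\beta(1-\beta)}{n}\mX_t(\mC^{(k)})^{-1}\mX_t^\top,\\
\mC^+&=\frac{\beta}{m}\tr\bigl((\mR^+)^{-1}\hat{\mR}_{t-1}\bigr)\hat{\mC}_{t-1}
+\frac{\beta(1-\beta)}{m}\mX_t^\top(\mR^+)^{-1}\mX_t.
\end{align*}
\end{enumerate}
\end{proposition}

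For the target~\eqref{eq:target}, this is all of Proposition~5.1 of \citet{pgo2026}, together with the additional bound~\eqref{eq:rate}. The proof in Appendix~\ref{app:main} opens with the usual computation of the block minimizers. The simplification lies in what follows it.

\paragraph{Relation to geodesic convexity.}
After that computation, \citet{pgo2026} give four separate arguments. Compact sublevel sets give existence. Strict convexity along geodesics, which must be shown to stay among Kronecker products, gives uniqueness. A derivative along such a geodesic shows that blockwise minimizers are global. An analysis of subsequential limits then gives convergence. In our proof the single inequality~\eqref{eq:doeblin} takes the place of all four. The objective enters only through the fact that each block update is its unique minimizer over that block.

\paragraph{Relation to Hilbert's metric.}
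The shortest earlier route we know adapts the argument of \citet{georgiou2015}; see also \citet{idel2016} and \citet{soma2024}. One passes to rays of positive definite matrices and equips them with Hilbert's metric. One checks that inversion is an isometry and that the linear part of an update has finite projective diameter $\Delta$. The theorem of \citet{birkhoff1957} then gives the contraction ratio $\tanh(\Delta/4)$, a fixed point theorem gives an invariant ray, and a further computation shows that the points of this ray are fixed. The main estimate in this route is Birkhoff's theorem, which needs its own proof. We need no rays, metric or contraction theorem, because mass conservation fixes the scale and the contraction is the one line~\eqref{eq:doeblin}. The cost is the definition of $L$ and a weaker constant.

\paragraph{Diagonal factors.}
The diagonal-factor method MND of \citet{pgo2026} is also covered. For diagonal $\mSigma$, the value $f(\mSigma)$ does not change when $\mS$ is replaced by its diagonal part. For a diagonal target, the matrices $\mE_i$ in~\eqref{eq:blocks} can be taken to have one nonzero entry each, so all block minimizers are diagonal. Hence (i) and (ii) hold for the problem restricted to diagonal factors, with $u$ and $q$ computed from the diagonal part of $\mS$.

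\section{Conclusions, limitations and future work}

Written in terms of the Kronecker product, alternating minimization applies one positive linear map to inverses of mass one. This suffices for existence, uniqueness and global convergence.

The argument has limitations. It needs $\mS\succ0$, which always holds for~\eqref{eq:target} but fails for a sample covariance with few observations. The constant $q=1-\kappa^{-3}$, where $\kappa=\lambda_{\max}/\lambda_{\min}$, is crude: Birkhoff's theorem gives the smaller ratio $(\kappa-1)/(\kappa+1)$ in Hilbert's metric. In particular, \eqref{eq:rate} does not explain why one sweep per gradient works well in training. Finally, we do not treat the separate MN-Muon problem of \citet{pgo2026}, whose factor updates are not linear in the inverse factors. We leave open whether a comparison of two runs is useful there.

\appendix

\section{Extended background}
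\label{app:background}

\paragraph{Kronecker maximum likelihood.}
Existence and uniqueness for every positive definite target are known. They are recorded by \citet{hoff2022}, who refer to \citet{srivastava2008}. \citet{soloveychik2016} and \citet{drton2021} study the harder case of singular sample covariances. The former also prove convergence of the flip-flop algorithm by geodesic convexity, and write the algorithm with both factors updated simultaneously, as on the right of~\eqref{eq:T}.

\paragraph{Scaling algorithms.}
\citet{franklin1989} analyzed Sinkhorn's iteration in Hilbert's metric. An elementary treatment of the underlying contraction inequality, in Hopf's form, is given by \citet{bauer1965}. The mass identity~\eqref{eq:mass} is standard in this area: \citet{georgiou2015} use its analogue after the contraction argument, to show that the invariant ray has eigenvalue one. We use it to obtain the contraction itself. Two-sided order bounds such as those of Step~3 can be phrased in Thompson's metric, which \citet{chizat2018} use for unbalanced transport.

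\paragraph{Minorization.}
\citet{gaubert2015} extend the Doeblin--Dobrushin theory to linear Markov operators on cones, including the positive semidefinite cone. \citet{akyildiz2025} apply minorization to the transition kernels generated by the classical Sinkhorn iteration. We are not aware of an earlier proof that applies it to the product of the two factors through a single linear map.

\section{Derivations and proofs of Section~\ref{sec:gaussian}}
\label{app:target}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Fix $(\vm,\mSigma)$. For any random vector $\vy$ with mean $\va$ and covariance $\mV$,
\[
\mathbb{E}\bigl[-2\log\Normal(\vy\mid\vm,\mSigma)\bigr]-d\log(2\pi)
=\log|\mSigma|+\tr(\mSigma^{-1}\mV)+(\vm-\va)^\top\mSigma^{-1}(\vm-\va)=:h(\va,\mV).
\]
For $\mV\succ0$, this equals $2\KL(\Normal(\va,\mV)\,\|\,\Normal(\vm,\mSigma))$ up to a term free of $(\vm,\mSigma)$. Also, \eqref{eq:prior} says that $-2\log p=\gamma\,h(\hat{\vm}_{t-1},\hat{\mSigma}_{t-1})$. Both objectives, multiplied by $2(1-\beta)$, therefore equal
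\[
(1-\beta)\,h(\vg_t,0)+\beta\,h(\hat{\vm}_{t-1},\hat{\mSigma}_{t-1})+\mathrm{const}.
\]
Let $\vy$ equal $\vg_t$ with probability $1-\beta$, and otherwise be drawn from $\Normal(\hat{\vm}_{t-1},\hat{\mSigma}_{t-1})$. This mixture has mean $\hat{\vm}_t$ and covariance $\mS$. By linearity of expectation, the last display is $h(\hat{\vm}_t,\mS)+\mathrm{const}$.
\end{proof}

\section{Derivations and proofs of Section~\ref{sec:kronecker}}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Diagonalize $\mS=\sum_{i=1}^d\lambda_i\vec(\mE_i)\vec(\mE_i)^\top$, where $\mE_1,\ldots,\mE_d$ form an orthonormal basis of $\R^{m\times n}$ for the Frobenius inner product. Write $\mu(\mP)=\tr(\mP\mS)/d$ for the mass of $\mP$.

\medskip
\emph{Step 1: The block updates.}
For $\mR,\mC\succ0$, define
\begin{equation}\label{eq:blocks}
\cR(\mC)=\frac1n\sum_i\lambda_i\mE_i\mC^{-1}\mE_i^\top,\qquad
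\cC(\mR)=\frac1m\sum_i\lambda_i\mE_i^\top\mR^{-1}\mE_i.
\end{equation}
Both are positive definite, since the $\mE_i$ span $\R^{m\times n}$. From $(\mC\otimes\mR)^{-1}\vec(\mE_i)=\vec(\mR^{-1}\mE_i\mC^{-1})$ we get
\begin{equation}\label{eq:trace}
\tr\bigl((\mC\otimes\mR)^{-1}\mS\bigr)=n\tr\bigl(\mR^{-1}\cR(\mC)\bigr)=m\tr\bigl(\mC^{-1}\cC(\mR)\bigr).
\end{equation}
Let $x_1,\ldots,x_m>0$ be the eigenvalues of $\mR^{-1/2}\cR(\mC)\mR^{-1/2}$. Since $|\mC\otimes\mR|=|\mC|^m|\mR|^n$,
\[
f(\mC\otimes\mR)=m\log|\mC|+n\log|\cR(\mC)|+n\sum_{i=1}^m(x_i-\log x_i).
\]
The function $x-\log x$ is minimized only at $x=1$, so $\cR(\mC)$ is the unique minimizer over $\mR$. Likewise, $\cC(\mR)$ is the unique minimizer over $\mC$. For the target~\eqref{eq:target}, the left side of~\eqref{eq:trace} is
\[
\beta\tr(\mC^{-1}\hat{\mC}_{t-1})\tr(\mR^{-1}\hat{\mR}_{t-1})+\beta(1-\beta)\tr(\mR^{-1}\mX_t\mC^{-1}\mX_t^\top).
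\]
Reading off the coefficients of $\mR^{-1}$ and of $\mC^{-1}$ gives (iii).

\medskip
\emph{Step 2: One linear map performs both updates.}
Let $\cB$ be the set of products $\mC\otimes\mR$ of positive definite factors with $\mR=\cR(\mC)$ or $\mC=\cC(\mR)$. By~\eqref{eq:trace},
\begin{equation}\label{eq:mass}
\mu(\mSigma^{-1})=1\qquad\mbox{for all }\mSigma\in\cB.
\end{equation}
Let $\mPi$ be the permutation matrix that swaps Kronecker factors, so that $\mPi(\mA\otimes\mB)\mPi^\top=\mB\otimes\mA$ for $\mA\in\R^{n\times n}$ and $\mB\in\R^{m\times m}$. Define
\[
\mK_{ij}=(\mE_i^\top\otimes\mE_j)\mPi,\qquad
L(\mP)=\frac1d\sum_{i,j}\lambda_i\lambda_j\,\mK_{ij}\mP\mK_{ij}^\top,\qquad
T(\mSigma)=L(\mSigma^{-1}).
\]
Since $\mK_{ij}(\mC\otimes\mR)^{-1}\mK_{ij}^\top=(\mE_i^\top\mR^{-1}\mE_i)\otimes(\mE_j\mC^{-1}\mE_j^\top)$, we have
\begin{equation}\label{eq:T}
T(\mC\otimes\mR)=\cC(\mR)\otimes\cR(\mC).
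\end{equation}
If $\mR=\cR(\mC)$, this is the column update $\cC(\mR)\otimes\mR$. If $\mC=\cC(\mR)$, it is the row update $\mC\otimes\cR(\mC)$. In particular $T(\cB)\subseteq\cB$. Balancing preserves the product and each of these two relations, since $\cR$ and $\cC$ are homogeneous of degree $-1$. Hence the iterates~\eqref{eq:scheme} satisfy
\begin{equation}\label{eq:orbit}
\mC^{(k+1)}\otimes\mR^{(k+1)}=T^{2k-1}(\mSigma_0),\qquad
\mSigma_0:=\mC^{(1)}\otimes\cR(\mC^{(1)})\in\cB.
\end{equation}

The $d^2$ matrices $\mK_{ij}$ form an orthonormal basis of $\R^{d\times d}$, because the $\mE_i$ are orthonormal and $\mPi$ is orthogonal. Parseval's identity for $\vv\vw^\top$ gives $\sum_{i,j}(\vv^\top\mK_{ij}\vw)^2=\|\vv\|^2\|\vw\|^2$. Thus $\sum_{i,j}\mK_{ij}\mP\mK_{ij}^\top=\tr(\mP)\mI$ for $\mP=\vw\vw^\top$, and by linearity for every $\mP\succeq0$. Using $\lambda_{\min}^2\le\lambda_i\lambda_j\le\lambda_{\max}^2$ and $\mu(\mP)/\lambda_{\max}\le\tr(\mP)/d\le\mu(\mP)/\lambda_{\min}$, we obtain
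\begin{equation}\label{eq:sandwich}
\ell\,\mu(\mP)\,\mI\preceq L(\mP)\preceq u\,\mu(\mP)\,\mI\qquad\mbox{for all }\mP\succeq0.
\end{equation}
In particular, $\ell\mI\preceq T(\mSigma)\preceq u\mI$ for all $\mSigma\in\cB$.

\medskip
\emph{Step 3: Any two runs merge.}
Suppose that $\mSigma,\mGamma\in\cB$ and $\mGamma\succeq\theta\mSigma$, where $0\le\theta\le1$. Inversion reverses the order, so $\mP=\mSigma^{-1}-\theta\mGamma^{-1}\succeq0$. By~\eqref{eq:mass}, $\mP$ has mass $1-\theta$. Therefore~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:doeblin}
\boxed{\;T(\mSigma)-\theta\,T(\mGamma)=L(\mP)\succeq(1-\theta)\,\ell\,\mI\succeq(1-\theta)\frac{\ell}{u}\,T(\mGamma).\;}
\end{equation}
That is, $T(\mSigma)\succeq\theta^+T(\mGamma)$ with $1-\theta^+=q(1-\theta)$. Every ordered pair in $\cB$ satisfies the hypothesis with $\theta=0$. By induction, $T^j(\mSigma)\succeq(1-q^j)T^j(\mGamma)$ for all $\mSigma,\mGamma\in\cB$ and $j\ge1$. It follows that $T^j(\mGamma)-T^j(\mSigma)\preceq uq^j\mI$. Exchanging $\mSigma$ and $\mGamma$ gives
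\begin{equation}\label{eq:merge}
\|T^j(\mSigma)-T^j(\mGamma)\|_{\rm op}\le u\,q^j\qquad\mbox{for all }\mSigma,\mGamma\in\cB,\ j\ge1.
\end{equation}

\medskip
\emph{Step 4: The common limit is the unique minimizer.}
Taking $\mGamma=T^i(\mSigma)$ in~\eqref{eq:merge}, with $i$ arbitrary, shows that $(T^j(\mSigma))_j$ is a Cauchy sequence. Its limit $\mSigma^\star\succeq\ell\mI$ satisfies $\|T^j(\mSigma)-\mSigma^\star\|_{\rm op}\le uq^j$, and by~\eqref{eq:merge} it does not depend on $\mSigma\in\cB$.

A balanced pair is a continuous function of its product. Indeed, if $\mSigma_{[ab]}=\mC_{ab}\mR$ denote the $m\times m$ blocks of $\mSigma=\mC\otimes\mR$, then
\[
\mR=\frac{\sum_a\mSigma_{[aa]}}{\sqrt{\tr(\mSigma)}},\qquad
\mC_{ab}=\frac{\tr(\mSigma_{[ab]})}{\sqrt{\tr(\mSigma)}}.
\]
By~\eqref{eq:orbit}, all runs therefore converge to the same balanced pair $(\mR^\star,\mC^\star)$, and~\eqref{eq:rate} holds. These limits are positive definite, since they are positive semidefinite and $\mC^\star\otimes\mR^\star=\mSigma^\star$ is invertible.

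Finally, start a run at an arbitrary positive definite pair $(\mR,\mC)$. No step increases $f$, so $f(\mC^\star\otimes\mR^\star)\le f(\mC\otimes\mR)$ by continuity. Thus $(\mR^\star,\mC^\star)$ is a global minimizer. If $(\mR,\mC)$ is any balanced global minimizer, then by uniqueness of the block minimizers its run is constant. Hence it equals the limit $(\mR^\star,\mC^\star)$. This proves (i) and (ii).
\end{proof}

\end{document}
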